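# Near-Optimal Sample Complexity of Strongly Convex Composite Finite Sums with a Convex Outer Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many component evaluations are needed to minimize $f(\frac1n\sum_i g_i(x))+r(x)$. We assume that $f$ and the $g_i$ are Lipschitz and smooth, that the composition and $r$ are convex, and that the objective is optimally strongly convex. Two condition numbers matter: the usual one, $\kappa$, and the part $\kappa_0\le\kappa$ that comes from the curvature of the inner mappings. When $f$ is convex and both $f$ and $r$ are known explicitly, we prove that reducing the optimality gap by a constant factor takes

$$n+\min\big\{n^{3/4}(\kappa_0\kappa)^{1/4},\ n^{7/8}\kappa_0^{1/2}\big\}$$

samples, up to logarithmic factors. The lower bound holds for all randomized algorithms and uses instances of high dimension. If $\kappa\ge\sqrt n\,\kappa_0$, the same answer holds without convexity of $f$. In contrast, about $n+n^{3/4}\kappa_0^{1/2}$ samples suffice when $f$ is convex and nondecreasing and the inner average has convex coordinates. The reason why a composition is convex can therefore change its complexity by a factor of $n^{1/8}$.

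## 1. Introduction

This paper concerns the problem

$$\underset{x\in\mathbf R^d}{\text{minimize}}\quad \Phi(x)\triangleq f(g(x))+r(x),\qquad g(x)\triangleq\frac1n\sum_{i=1}^n g_i(x). \tag{1}$$

Here $f:\mathbf R^p\to\mathbf R$ and $g_i:\mathbf R^d\to\mathbf R^p$ are smooth, and $r$ is convex. We write $F=f\circ g$. A *sample* is one evaluation of $g_i(x)$ and its Jacobian $g_i'(x)$, at an index and a point chosen by the algorithm. The functions $f$ and $r$ are known, and only samples are counted.

Let $\ell_f,L_f$ be Lipschitz constants of $f,f'$, and let $\ell_g,L_g$ be those of $g_i,g_i'$. Then $F'$ is Lipschitz with constant

$$L_F=\ell_fL_g+\ell_g^2L_f .$$

Zhang & Xiao (2019a) analyzed their C-SAGA method when $F$ is convex and $\Phi$ is $\mu$-optimally strongly convex. They obtained the sample complexity $O((n+\kappa n^{2/3})\log(1/\epsilon))$ with $\kappa=L_F/\mu$. Their rates agreed with rates known for ordinary finite sums, which suggested that the outer function comes at no cost.

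We ask how far this bound can be improved. Two features of their setting affect the answer.

First, the two terms of $L_F$ have different origins. The term $\ell_fL_g$ measures curvature of the unknown mappings, while $\ell_g^2L_f$ measures curvature of a known function. This leads to the smaller condition number $\kappa_0=\ell_fL_g/\mu$. For an ordinary finite sum, $\kappa_0=\kappa$.

Second, convexity is assumed of $F$ only. An algorithm that estimates $g(x)$ with error $e$ works with $f(g(x)+e)$, which need not be convex in $x$. We show that every algorithm pays for this, even when $f$ is convex.

### 1.1. Related Work

For strongly convex composite sums, Lian et al. (2017) and Huo et al. (2018) gave SVRG methods whose complexity for (1) is $O((n+\kappa^3)\log(1/\epsilon))$, with their own definitions of $\kappa$. Zhang & Xiao (2019b) improved the C-SAGA bound to $O((n+\kappa\sqrt n)\log(1/\epsilon))$. They used the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018).

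For ordinary sums of convex components, the optimal dependence is $n+\sqrt{n\kappa}$ (Woodworth & Srebro, 2016). If only the average is convex, acceleration gives $n+n^{3/4}\sqrt\kappa$ (see Allen-Zhu, 2018). Zhou & Gu (2019) matched this for linear-span methods under mean-square smoothness. These lower bounds use a linear $f$, so they cannot distinguish $\kappa_0$ from $\kappa$.

Prox-linear methods linearize $g$ and keep $f$ intact, which removes $L_f$ from the count of inner evaluations (Drusvyatskiy & Paquette, 2019). Variance-reduced versions for finding stationary points were studied by Tran-Dinh et al. (2020), Zhang & Xiao (2022) and Wu & Grimmer (2024). The last two obtain a factor $n^{4/5}$ for finite sums with nonsmooth convex $f$.

The closest lower-bound technique is that of Peng et al. (2026), who treat ordinary nonconvex sums. They store hidden directions in tables of weakly biased signs and open the tables one at a time through smooth gates. We use such tables and a similar stagewise coupling. In their construction the mean of a table is itself a gradient. In ours it only tells $f$ which direction to select, so it can be far smaller than the gradient it controls.

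### 1.2. Contributions and Outline

For $1\le\kappa_0\le\kappa$, define

$$\mathcal C\triangleq\min\big\{n^{3/4}(\kappa_0\kappa)^{1/4},\ n^{7/8}\kappa_0^{1/2}\big\}. \tag{2}$$

The second term is the smaller one when $\kappa\ge\sqrt n\,\kappa_0$. We always have $\mathcal C\le n^{3/4}\sqrt\kappa\le n+\kappa\sqrt n$.

Section 2 presents an accelerated prox-linear method. In Section 3 we show that, for convex $f$, it needs $\tilde O(n+\mathcal C)$ samples for each constant-factor reduction of the gap. Its $n^{7/8}$ bound also holds for nonconvex $f$. If $f$ is convex and nondecreasing and $g$ has convex coordinates, the bound improves to $\tilde O(n+n^{3/4}\sqrt{\kappa_0})$. This last case includes ordinary sums with a convex average.

Section 4 contains the main result: every randomized algorithm needs $\Omega(n+\mathcal C/\sqrt{\log(2n\kappa_0)})$ samples, even for convex $f$.

These results have the following limits.

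- The method solves subproblems involving $f$ and $r$ exactly, and we make no claim about running time.
- The lower bound concerns a constant-factor reduction. It does not show that the factor $\log(1/\epsilon)$ is necessary.
- The hard instances have large $d$ and $p$. They say nothing about a fixed intermediate dimension such as $p=2$.
- For nonconvex $f$ with $\kappa<\sqrt n\,\kappa_0$, we prove no matching upper bound.

## 2. An Accelerated Prox-Linear Method

The inner routine works on $\Psi=F+\tilde r$, where $\tilde r$ is a known $\lambda$-strongly convex function. It keeps estimates $y_t$ of $g(x^t)$ and $z_t$ of $g'(x^t)$. Given a multiset $\mathcal S_t$ of $s$ indices, the Jacobian estimate is updated by

$$z_{t+1}=z_t+\frac1s\sum_{i\in\mathcal S_t}\big(g_i'(x^{t+1})-g_i'(x^t)\big). \tag{3}$$

With $d_t=x^{t+1}-x^t$, the value estimate follows one of two rules:

$$y_{t+1}=y_t+\frac1s\sum_{i\in\mathcal S_t}\big(g_i(x^{t+1})-g_i(x^t)\big), \tag{4}$$

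$$y_{t+1}=y_t+z_td_t+\frac1s\sum_{i\in\mathcal S_t}\big(g_i(x^{t+1})-g_i(x^t)-g_i'(x^t)d_t\big). \tag{5}$$

Rules (3) and (4) are those of Zhang & Xiao (2019b). Rule (5) is a recursive form of the first-order correction in Zhang & Xiao (2022).

**Algorithm 1** $\mathrm{Halve}(x^0,\tilde r,G)$, with parameters $K,s,\lambda$

1. Set $\rho=(2/K)\sqrt{G/\lambda}$. Compute $y_0=g(x^0)$ and $z_0=g'(x^0)$ exactly.
2. For $t=0,\dots,2K-1$:
   - Let $x^{t+1}$ minimize $f(y_t+z_t(x-x^t))+\tilde r(x)$ over $\|x-x^t\|\le\rho$.
   - Draw $s$ independent uniform indices to form $\mathcal S_t$. Apply (3) and the chosen rule (4) or (5).
3. Return $x^{2K}$.

The outer routine is an inexact accelerated proximal point method (Güler, 1992; Lin et al., 2015).

**Algorithm 2** $\mathrm{Accelerate}(x_0,R)$, with parameters $M,\lambda,N,J$

1. Set $u_0=x_0$.
2. For $k=1,\dots,N$:
   - Set $\bar x_k=\frac{k-1}{k+1}x_{k-1}+\frac2{k+1}u_{k-1}$ and $\tilde r=r+\frac\lambda2\|\cdot-\bar x_k\|^2$.
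   - Let $x_k$ minimize $f\big(g(\bar x_k)+g'(\bar x_k)(x-\bar x_k)\big)+\tilde r(x)+\frac M2\|x-\bar x_k\|^2$.
   - For $j=0,\dots,J-1$, replace $x_k$ by $\mathrm{Halve}(x_k,\tilde r,\,4MR^2/2^j)$.
   - Set $u_k=u_{k-1}-\frac k4(\bar x_k-x_k)$.
3. Return $x_N$.

Solving the subproblems uses no samples. They are convex when $f$ is convex; otherwise we require global minimizers.

## 3. Convergence Analysis

Vector norms are Euclidean and matrix norms are spectral, unless marked otherwise.

**Assumption 1.** The function $f$ is $\ell_f$-Lipschitz and $f'$ is $L_f$-Lipschitz. Every $g_i$ is $\ell_g$-Lipschitz and every $g_i'$ is $L_g$-Lipschitz. The function $r$ is proper, closed and convex.

**Assumption 2.** The function $F$ is convex. For some $\mu>0$ and a minimizer $x^*$ with value $\Phi^*$,

$$\Phi(x)-\Phi^*\ge\tfrac\mu2\|x-x^*\|^2\qquad\text{for all }x.$$

The algorithm is given $\mu$, a point $x^0$, and numbers $\Delta$ and $1\le\kappa_0\le\kappa$ such that

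$$\ell_fL_g\le\kappa_0\mu,\qquad L_F\le\kappa\mu,\qquad \Phi(x^0)-\Phi^*\le\Delta.$$

We use three variants of the method, each with its own accuracy parameter $\tau\in[n^{-1/4},1]$.

| Variant | Additional hypothesis | $\tau$ | Value rule |
|---|---|---|---|
| A | none | $n^{-1/4}$ | (5) |
| B | $f$ convex and $\kappa\le\sqrt n\,\kappa_0$ | $\sqrt{\kappa_0/\kappa}$ | (4) |
| C | $f$ convex and nondecreasing in each coordinate, and each coordinate of $g$ convex | $1$ | (5) |

For a target $0<\epsilon\le\Delta/3$ and a failure probability $\eta\in(0,1)$, set

$$M=\kappa_0\mu,\qquad K=\lfloor\tau\sqrt n\rfloor,\qquad \lambda=\frac{200M}K,\qquad N=\big\lceil8\sqrt{\lambda/\mu}\,\big\rceil,\qquad J=\lceil\log_2(2KN^4)\rceil,$$

$$I=\lceil\log_4(\Delta/\epsilon)\rceil,\qquad \Lambda=\ln\frac{4INJ}{\eta},\qquad s=\Big\lceil\frac{120(2+\ln d)\Lambda K}{\tau^2}\Big\rceil .$$

The full method calls Algorithm 2 with $R=2^{-i}\sqrt{2\Delta/\mu}$ for $i=0,\dots,I-1$. The first call starts from $x^0$, and each later call starts from the previous output. Below, $\tilde O$ hides the logarithmic factor $J\Lambda(2+\ln d)$.

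**Theorem 1.** *Under Assumptions 1 and 2, the appropriate variant returns $x$ with $\Phi(x)-\Phi^*\le\epsilon$ with probability at least $1-\eta$. Its number of samples is*

1. $\tilde O\big((n+n^{7/8}\sqrt{\kappa_0})\log(\Delta/\epsilon)\big)$ *for every $f$;*
2. $\tilde O\big((n+\mathcal C)\log(\Delta/\epsilon)\big)$ *if $f$ is convex;*
3. $\tilde O\big((n+n^{3/4}\sqrt{\kappa_0})\log(\Delta/\epsilon)\big)$ *under the hypothesis of variant C.*

### 3.1. Outline of Analysis

All proofs are in the appendices. The first lemma controls the Jacobian error and the value error $e_t=y_t-g(x^t)$.

**Lemma 1.** *In each call of Algorithm 1, the following bounds hold for all $t$ with conditional probability at least $1-4e^{-\Lambda}$:*

$$\|z_t-g'(x^t)\|\le\tau L_g\rho,\qquad
\begin{cases}\|e_t\|\le\tau\ell_g\rho&\text{under (4)},\\ \|e_{t+1}-e_t\|\le2\tau L_g\rho^2&\text{under (5)}.\end{cases}$$

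The variants differ in the cost of a value error. In general, one step loses $O(\ell_f\|e_t\|)$. For convex $f$ it loses only $O(L_f\|e_t\|^2)$. In variant C the loss per step depends only on the change $e_{t+1}-e_t$. In each case $\tau$ is chosen to make the loss $O(M\rho^2)$.

**Lemma 2.** *Suppose the input of Algorithm 1 satisfies $\Psi(x^0)-\min\Psi\le G$. On the event of Lemma 1, its output satisfies $\Psi(x^{2K})-\min\Psi\le G/2$.*

**Lemma 3.** *Suppose $\|x_0-x^*\|\le R$ and the event of Lemma 1 occurs in every call. Then Algorithm 2 returns $x_N$ with $\Phi(x_N)-\Phi^*\le\mu R^2/8$.*

## 4. The Lower Bound

We allow arbitrary randomized algorithms. They may choose indices and points adaptively, query anywhere in $\mathbf R^d$, and return a point that was never queried.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Fix $n\ge1$ and $1\le\kappa_0\le\kappa$. Suppose an algorithm uses at most $Q$ samples. Suppose also that, on every problem with convex $f$ that satisfies Assumptions 1 and 2, it returns $x$ with $\Phi(x)-\Phi^*\le\Delta/3$ with probability at least $2/3$. Then*

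$$Q\ge c_0\Big(n+\frac{\mathcal C}{\sqrt{\ln(2n\kappa_0)}}\Big).$$

*The hard instances have $r=\frac\mu2\|\cdot\|^2$ and $d\le(2n\kappa_0)^{O(1)}$.*

Since $d$ is polynomial on these instances, the factor $\ln d$ in Theorem 1 is itself $O(\log(2n\kappa_0))$.

The function $F$ will be a smoothed version of $\max_j(x_{j\pi_j}-10j)$, the classical hard function of Nemirovski & Yudin (1983). The coordinates $\pi_1,\dots,\pi_T$ are hidden and must be found in order. Near zero, each component displays all candidates for $\pi_j$ in the same way. The outer function selects the right one from a small signal in the average of the components. Reading that signal takes $\Omega(n)$ samples for each $j$.

### 4.1. Building Blocks

Call a mapping *$(\ell,L)$-regular* if it is $O(\ell)$-Lipschitz and its derivative is $O(L)$-Lipschitz, with absolute implied constants. Set

$$\tau=\max\{n^{-1/4},\sqrt{\kappa_0/\kappa}\},\qquad \delta=\frac1{30\tau\sqrt n},\qquad \beta=\min\Big\{1,\frac4{\sqrt n}\Big\}.$$

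Then $\mathcal C=n^{3/4}\sqrt{\kappa_0/\tau}$ and $\delta\le\tau/30\le1/30$. For integers $T\ge2$ and $q\ge1$ chosen later, put

$$D=\lfloor e^{q/16}\rfloor,\qquad d=TD,\qquad B=240T^{3/2},\qquad \mu=\frac1{60T^2}.$$

Our choice will satisfy $d+1\le e^q$. The coordinates of $x$ are $x_{jk}$, with $1\le j\le T$ and $1\le k\le D$.

Fix a $C^\infty$ function $\psi:\mathbf R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Define

$$\mathrm{cl}_\sigma(t)=t\,\psi(t/\sigma),\qquad c(t)=\mathrm{cl}_\delta(\mathrm{cl}_\tau(t)),\qquad \zeta(t)=t-\mathrm{cl}_1(t)+c(t).$$

The function $\mathrm{cl}_\sigma$ is $(1,1/\sigma)$-regular and bounded by $2\sigma$. Hence $c$ and $\zeta$ are $(1,1/\delta)$-regular, $|c|\le2\delta$, and

$$\zeta(t)=t\qquad\text{if }|t|\le\delta\text{ or }|t|\ge2. \tag{6}$$

We smooth the maximum in the manner of Nesterov (2005). For a list $t$ of at most $e^q$ numbers, let

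$$\operatorname{smax}(t)=\max\Big\{\langle\omega,t\rangle-\tfrac\delta2\|\omega\|_{1+1/q}^2:\ \omega\ge0,\ \textstyle\sum_k\omega_k=1\Big\}.$$

**Lemma 4.** *The function $\operatorname{smax}$ has the following properties.*

1. *It is convex and nondecreasing, and it lies between $\max_kt_k-\delta/2$ and $\max_kt_k$. Adding a constant to all entries adds that constant to its value.*
2. *Deleting entries smaller than $\max_kt_k-\delta$ does not change its value.*
3. *If every entry is a $(1,1/\delta)$-regular function, their smoothed maximum is $(1,q/\delta)$-regular.*

The outer function needs the values $c(x_{jk})$. Computing them inside $g_i$ would take curvature $1/\delta$, which can be much more than the $1/\tau$ we can afford. Computing them directly inside $f$ would make $f$ nonconvex. We instead map $x$ to a sphere, where a convex function can take these values. The map is a version of the tensor-product feature map of Stoudenmire & Schwab (2016).

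**Lemma 5.** *There exist a $(1,1/\tau)$-regular mapping $V:\mathbf R^d\to\mathbf R^{2^d}$, a $(\tau/\delta,1/\delta)$-regular function $H$, and $(1,1/\delta)$-regular functions $h_{jk}$, such that $H$ and all $H+h_{jk}$ are convex and*

$$H(V(x))=0,\qquad h_{jk}(V(x))=c(x_{jk})\qquad\text{for all }x.$$

Finally, fix $a_1,\dots,a_D\in\{\pm q^{-1/2}\}^q$ with $\langle a_k,a_l\rangle\le1/2$ for $k\ne l$. Such vectors exist because a random pair violates the inequality with probability at most $e^{-q/8}$, and $\binom D2e^{-q/8}<1$.

### 4.2. The Hard Instance

Take $x^0=0$ and $r=\frac\mu2\|\cdot\|^2$. The outer function has arguments $\alpha,y_0,\dots,y_T\in\mathbf R$, $v\in\mathbf R^{2^d}$ and $b_1,\dots,b_T\in\mathbf R^q$. It is

$$f=\frac\tau\delta\,\alpha+H(v)+\operatorname{smax}\Big(y_0,\ \big(y_j+h_{jk}(v)+\langle a_k,b_j\rangle-10j\big)_{j,k}\Big). \tag{7}$$

This function contains no hidden information.

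The hidden data are drawn independently for each block $j$. First draw $\pi_j$ uniformly from $\{1,\dots,D\}$. Given $\pi_j$, draw independent *rows* $\xi_{1j},\dots,\xi_{nj}\in\mathbf R^q$. Each row has independent coordinates with values $\pm24\delta/(\beta\sqrt q)$, and has mean $24\delta a_{\pi_j}$. Thus each sign has mean $\pm\beta$. Put

$$\bar\xi_j=\frac1n\sum_i\xi_{ij},\qquad \gamma_j=\langle a_{\pi_j},\bar\xi_j\rangle .$$

Define the following functions of $x$:

$$w_j=\psi(\|x\|/B)\,x_{j\pi_j},\qquad \nu(x)=2\sqrt{1+\|x\|^2}-B,$$

$$\chi_1=1,\qquad \chi_j=1-\psi(w_{j-1})\psi(w_j)\quad(j\ge2).$$

The gate $\chi_j$ switches on the rows of block $j$. The radial cutoff and $\nu$ make distant queries uninformative, as the bounded radial map does in Carmon et al. (2020). For $t\in\mathbf R^T$, let

$$\Gamma(x,t)=\operatorname{smax}\big(\nu(x),\ (t_j+\gamma_j-10j)_j\big).$$

The component $g_i(x)$ consists of

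$$\begin{gathered}\alpha=\frac\delta\tau\big[\Gamma(x,w)-\Gamma(x,\zeta(w))\big],\qquad y_0=\nu(x),\qquad v=V(x),\\ y_j=w_j-\mathrm{cl}_1(w_j),\qquad b_j=\chi_j\,\xi_{ij}\qquad(1\le j\le T),\end{gathered} \tag{8}$$

where $\zeta$ acts coordinatewise. Only the $b_j$ depend on $i$.

### 4.3. Outline of Analysis

**Lemma 6.** *The function $f$ is convex. For an absolute constant $C_1\ge1$, Assumption 1 holds with*

$$\ell_fL_g\le C_1q\,\tau\sqrt n,\qquad L_F\le C_1q\sqrt n/\tau .$$

Let $\mathcal E$ be the event that

$$\big|\langle a_k,\bar\xi_j\rangle-24\delta\langle a_k,a_{\pi_j}\rangle\big|\le3\delta\qquad\text{for all }j,k.$$

On this event the outer function selects the right coordinates, and all nonconvex terms cancel exactly.

**Lemma 7.** *On $\mathcal E$ we have $F(x)=\Gamma\big(x,(x_{j\pi_j})_j\big)$ for all $x$, and $F$ is convex. Moreover $\Phi(0)-\Phi^*\le40T$, and $\Phi(x)-\Phi^*\ge20T$ whenever $|w_T(x)|<\delta$.*

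For $1\le j\le T+1$, define a truncated component $g_i^{[j]}$ by (8) with two changes. Set $w_l=0$ for $l\ge j$, and delete the entries $l\ge j$ from $\Gamma$. Of the hidden data, $g_i^{[j]}$ uses only the blocks before $j$ and the single row $\xi_{ij}$.

**Lemma 8.** *On $\mathcal E$, the mappings $g_i$ and $g_i^{[j]}$ agree on the open set $\{x:|w_l(x)|<\delta\text{ for all }l\ge j\}$.*

**Lemma 9.** *Let $W=4B^2/\delta^2$, and consider an algorithm that uses at most $nT/1024$ samples. Then $\mathcal E$ occurs and the output satisfies $|w_T|<\delta$, except with probability at most*

$$2Te^{-q/16}+\frac{2nT^2W}D+T\sqrt{2nW}\,e^{-q/64}. \tag{9}$$

Theorem 2 follows by taking $q$ logarithmic and $T$ as large as Lemma 6 permits.

# Appendices

## A. Proof of Lemma 1

We use Theorem 3.5 of Pinelis (1994). Suppose the norm of a separable Banach space satisfies

$$\|X+Y\|^2+\|X-Y\|^2\le2\|X\|^2+2\varsigma\|Y\|^2.$$

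If a martingale starts at zero and has $m$ increments of norm at most $b$, then its norm ever reaches $a$ with probability at most $2\exp(-a^2/(2\varsigma mb^2))$.

The Schatten norm of order $\varpi\ge2$ satisfies this hypothesis with $\varsigma=\varpi-1$ (Ball et al., 1994). Take $\varpi=2+\ln d$. On matrices with at most $d$ columns, this norm lies between the spectral norm and $e$ times the spectral norm. In the spectral norm, the probability is therefore at most

$$2\exp\Big(-\frac{a^2}{15(2+\ln d)\,mb^2}\Big). \tag{10}$$

Expose the $m=2Ks$ sampled indices one at a time. The error $E_t=z_t-g'(x^t)$ is then a partial sum of martingale increments of norm at most $2L_g\rho/s$. With $a=\tau L_g\rho$, the bound (10) is at most $2e^{-\Lambda}$.

Under (4), the same argument applies to $e_t$ with $\ell_g$ in place of $L_g$.

Under (5), we have $e_{t+1}-e_t=E_td_t+Z_{t+1}-Z_t$, where $Z_t$ accumulates the centered Taylor remainders divided by $s$. Each remainder has norm at most $L_g\rho^2/2$, so the martingale increments have norm at most $L_g\rho^2/s$. By (10), $\max_t\|Z_t\|\le\tau L_g\rho^2/2$ except with probability $2e^{-\Lambda}$. Together with $\|E_td_t\|\le\tau L_g\rho^2$, this proves the claim. □

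## B. Proof of Lemma 2

Let $\hat x$ minimize $\Psi$, and put $G_t=\Psi(x^t)-\Psi(\hat x)$. The parameters give $KM\rho^2=G/50$. We prove by induction that

$$G_t\le(1-1/K)^tG+0.3\,G. \tag{11}$$

At $t=2K$ this yields the lemma, since $e^{-2}+0.3<1/2$.

Whenever (11) holds, $G_t\le2G$, and strong convexity gives $\|x^t-\hat x\|\le K\rho$. The point $\tilde x=x^t+(\hat x-x^t)/K$ is then feasible in step $t$.

Write $U(x)=g(x^t)+z_t(x-x^t)$. The point $x^{t+1}$ minimizes $f(U(x)+e_t)+\tilde r(x)$ over the ball of radius $\rho$ around $x^t$. On that ball, Lemma 1 gives

$$\|U(x)-g(x)\|\le\tfrac32L_g\rho^2. \tag{12}$$

*Variant A.* Here $K\tau\le1$ and $e_0=0$, so $\|e_t\|\le4L_g\rho^2$. Hence $x^{t+1}$ minimizes $f\circ U+\tilde r$ over the ball up to an error of $2\ell_f\|e_t\|\le8M\rho^2$.

*Variant B.* Put $U^+=U(x^{t+1})$ and $\omega=f'(U^++e_t)$. For $x$ in the ball, optimality gives

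$$\langle\omega,U(x)-U^+\rangle+\tilde r(x)-\tilde r(x^{t+1})\ge0 .$$

Convexity and then smoothness of $f$ give

$$\begin{aligned}f(U(x))&\ge f(U^++e_t)+\langle\omega,U(x)-U^+-e_t\rangle\\&\ge f(U^+)+\langle\omega,U(x)-U^+\rangle-\tfrac{L_f}2\|e_t\|^2 .\end{aligned}$$

Adding these inequalities shows that $x^{t+1}$ minimizes $f\circ U+\tilde r$ over the ball up to an error of $\frac12L_f\tau^2\ell_g^2\rho^2\le\frac12M\rho^2$.

In both variants, (12) and convexity of $\Psi$ now imply

$$G_{t+1}\le\Psi(\tilde x)-\Psi(\hat x)+11M\rho^2\le(1-1/K)G_t+11M\rho^2.$$

The accumulated error is at most $11KM\rho^2\le0.3G$, which proves (11).

*Variant C.* The function $\Psi_t(x)=f(g(x)+e_t)+\tilde r(x)$ is convex. By (12), $\Psi_t(x^{t+1})\le\Psi_t(\tilde x)+3M\rho^2$. By Lemma 1, $|\Psi_{t+1}-\Psi_t|\le2M\rho^2$ on the domain of $\tilde r$. Thus $G_t'=\Psi_t(x^t)-\Psi_t(\hat x)$ satisfies

$$G'_{t+1}\le(1-1/K)G'_t+7M\rho^2,\qquad G_0'=G_0 .$$

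Since $\Psi_0=\Psi$, we also have $G_t\le G_t'+8KM\rho^2$ for $t\le2K$. The total error is at most $15KM\rho^2=0.3G$, which proves (11). □

## C. Proof of Lemma 3

Define

$$\sigma=\frac R{2N^2},\qquad A_k=\frac{k(k+1)}{8\lambda},\qquad P_k=A_k(\Phi(x_k)-\Phi^*)+\tfrac12\|u_k-x^*\|^2 .$$

We show by induction that

$$P_k\le\frac{R^2}2+\frac{kR^2}{2N},\qquad \|x_k-x^*\|\le\sqrt2R+k\sigma. \tag{13}$$

Both bounds hold at $k=0$. If they hold at $k-1$, then

$$\|u_{k-1}-x^*\|\le\sqrt2R,\qquad \|\bar x_k-x^*\|\le\sqrt2R+(k-1)\sigma\le2R.$$

*Accuracy of the inner solve.* Let $\hat x$ minimize $\Psi=\Phi+\frac\lambda2\|\cdot-\bar x_k\|^2$. Comparing $\Psi(\hat x)$ with $\Psi(x^*)$ gives $\|\hat x-\bar x_k\|\le2R$. The function minimized to initialize $x_k$ lies between $\Psi$ and $\Psi+M\|\cdot-\bar x_k\|^2$. The initial gap is therefore at most $4MR^2$.

After $J$ applications of Lemma 2, the gap is at most $\lambda\sigma^2/2$, so $\|x_k-\hat x\|\le\sigma$. The proximal map of $\Phi$ is nonexpansive and fixes $x^*$. Hence $\|\hat x-x^*\|\le\|\bar x_k-x^*\|$, which proves the second bound in (13).

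*The potential.* Put $h=\bar x_k-x_k$. For every $x$, strong convexity gives

$$\Psi(x)\ge\Psi(x_k)-\tfrac\lambda2\sigma^2+\tfrac\lambda2\|x-x_k\|^2-\lambda\sigma\|x-x_k\|.$$

Expanding the squares turns this into

$$\Phi(x)\ge\Phi(x_k)+\lambda\langle h,x-x_k\rangle-\lambda\sigma\|x-x_k\|-\tfrac\lambda2\sigma^2 .$$

Take $x=\frac{k-1}{k+1}x_{k-1}+\frac2{k+1}x^*$, for which $x-x_k=h+\frac2{k+1}(x^*-u_{k-1})$. Multiply by $A_k$, use convexity of $\Phi$, and add the identity

$$\tfrac12\|u_k-x^*\|^2=\tfrac12\|u_{k-1}-x^*\|^2+\tfrac k4\langle h,x^*-u_{k-1}\rangle+\tfrac{k^2}{32}\|h\|^2 .$$

The inner products cancel. Since $k^2/32\le\lambda A_k/4$ and $\sigma\|h\|\le(\sigma^2+\|h\|^2)/2$, we obtain

$$P_k-P_{k-1}\le\tfrac k4\sigma\|u_{k-1}-x^*\|+\lambda A_k\sigma^2\le\frac{\sqrt2R^2}{8N}+\frac{R^2}{16N^2}\le\frac{R^2}{2N}.$$

This proves (13). Finally, $\Phi(x_N)-\Phi^*\le R^2/A_N\le8\lambda R^2/N^2\le\mu R^2/8$. □

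## D. Proof of Theorem 1

Algorithm 1 is called $INJ$ times, so all the events of Lemma 1 occur with probability at least $1-\eta$. Assumption 2 gives $\|x^0-x^*\|\le\sqrt{2\Delta/\mu}$. By Lemma 3 and Assumption 2, a call of Algorithm 2 with radius $R$ ends within $R/2$ of $x^*$. The final gap is thus at most $4^{-I}\Delta\le\epsilon$.

One call of Algorithm 1 uses at most $n+4Ks=O(n\Lambda(2+\ln d))$ samples. Since $K\ge\tau\sqrt n/2$,

$$nN=O\big(n+n^{3/4}\sqrt{\kappa_0/\tau}\big).$$

The total is $\tilde O\big(I(n+n^{3/4}\sqrt{\kappa_0/\tau})\big)$. Variants A and C give parts 1 and 3. For part 2, use variant B if $\kappa\le\sqrt n\,\kappa_0$, and variant A otherwise. □

## E. Proof of Lemma 4

Part 1 is immediate from the definition.

Put $\varpi=1+1/q$. On the simplex, the partial derivatives of $\frac12\|\omega\|_\varpi^2$ are $\|\omega\|_\varpi^{2-\varpi}\omega_k^{\varpi-1}\in[0,1]$. Suppose $\omega_k>0$ and $t_k<t_l-\delta$. Then moving a little weight from $k$ to $l$ increases the objective. The maximizer therefore gives no weight to such entries, which proves part 2.

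For $1<\varpi\le2$, the function $\frac12\|\cdot\|_\varpi^2$ is $(\varpi-1)$-strongly convex in $\|\cdot\|_\varpi$ (Ball et al., 1994). With at most $e^q$ entries, $\|\omega\|_1\le e\|\omega\|_\varpi$. So the maximizer $\omega(t)$ is unique, is the gradient of $\operatorname{smax}$, and satisfies

$$\|\omega(t)-\omega(t')\|_1\le(e^2q/\delta)\,\|t-t'\|_\infty .$$

If the entries are functions $t_k(x)$, the composite gradient is the convex combination $\sum_k\omega_k(t(x))\,t_k'(x)$. It has norm $O(1)$ and Lipschitz constant $O(q/\delta)+O(1/\delta)$. This proves part 3. □

## F. Proof of Lemma 5

Index the $d$ coordinates by $l$. For $\theta\in\mathbf R^d$, define the unit vector

$$\phi(\theta)=\bigotimes_{l=1}^d(\cos\theta_l,\ \sin\theta_l)\in\mathbf R^{2^d}.$$

Let $O_l$ rotate the $l$-th factor by a right angle, so that $\partial_l\phi=O_l\phi$ and $O_l^2\phi=-\phi$. The vectors $\phi$, $O_l\phi$ and $O_lO_{l'}\phi$ with $l<l'$ are orthonormal. For a direction $u$, this gives $\|\phi'u\|=\|u\|$ and

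$$\phi''[u,u]=-\|u\|^2\phi+2\sum_{l<l'}u_lu_{l'}O_lO_{l'}\phi,\qquad \|\phi''[u,u]\|\le\sqrt3\,\|u\|^2 .$$

By polarization, $\phi$ is $(1,1)$-regular. Set

$$\theta_l(x)=\tfrac12\arcsin\frac{\mathrm{cl}_\tau(x_l)}{4\tau},\qquad V(x)=\tau\,\phi(\theta(x)).$$

The argument of the arcsine lies in $[-\frac12,\frac12]$. Thus the coordinatewise map $\theta$ is $(1/\tau,1/\tau^2)$-regular, and $V$ is $(1,1/\tau)$-regular.

Let $X_l$ swap the two coordinates of the $l$-th factor. It is symmetric with norm one, and $\langle\phi,X_l\phi\rangle=\sin2\theta_l$. For an absolute constant $C$, define

$$h_l(v)=\psi\Big(\frac{\|v\|^2}{\tau^2}\Big)\,\mathrm{cl}_\delta\Big(\frac{4\langle v,X_lv\rangle}\tau\Big),\qquad H(v)=\frac{C\tau}\delta\Big(\sqrt{\tau^2+\|v\|^2}-\sqrt2\,\tau\Big).$$

Since $\|V(x)\|=\tau$, we have $H(V(x))=0$ and $h_l(V(x))=c(x_l)$.

The function $h_l$ is supported in the ball $\|v\|^2\le2\tau^2$. On this ball, its first factor has value, gradient and Hessian of orders $1$, $1/\tau$ and $1/\tau^2$. For its second factor the orders are $\delta$, $1$ and $1/\delta$. Since $\delta\le\tau$, the product is $(1,1/\delta)$-regular.

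The function $H$ is convex and $(C\tau/\delta)$-Lipschitz. The eigenvalues of its Hessian are at most $C/\delta$ everywhere and at least $C/(6\delta)$ on the same ball. For large enough $C$, every $H+h_l$ is therefore convex. □

## G. Proof of Lemma 6

By Lemma 4, we can move $H(v)$ into every entry of the smoothed maximum in (7). All entries are then convex, so $f$ is convex.

The original entries in (7) are $(1,1/\delta)$-regular. Lemmas 4 and 5 thus give

$$\ell_f=O(\tau/\delta),\qquad L_f=O(q/\delta).$$

The maps $\nu$ and $x\mapsto w$ are $(1,1)$-regular. So are $w\mapsto(y_j)_j$ and $w\mapsto(\chi_j)_j$. Indeed, their partial derivatives are bounded, each output uses at most two inputs, and each input affects at most two outputs.

Since $\|\xi_{ij}\|=24\delta/\beta\le24\delta\sqrt n\le1/\tau$, the block $(b_j)_j$ is $(1/\tau,1/\tau)$-regular. The block $V$ is $(1,1/\tau)$-regular. By Lemma 4, the coordinate $\alpha$ is $(\delta/\tau,q/\tau)$-regular. Hence

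$$\ell_g=O(1/\tau),\qquad L_g=O(q/\tau).$$

It follows that $\ell_fL_g=O(q/\delta)$ and $\ell_g^2L_f=O(q/(\tau^2\delta))$. Substituting $1/\delta=30\tau\sqrt n$ finishes the proof. □

## H. Proof of Lemma 7

On $\mathcal E$, for every $j$,

$$\gamma_j\ge21\delta,\qquad \langle a_k,\bar\xi_j\rangle\le15\delta\ \ (k\ne\pi_j),\qquad |\langle a_k,\bar\xi_j\rangle|\le27\delta\ \ (\text{all }k). \tag{14}$$

At $g(x)$, the entries of the smoothed maximum in (7) are $\nu(x)$ and

$$t_{jk}=w_j-\mathrm{cl}_1(w_j)+c(x_{jk})+\chi_j\langle a_k,\bar\xi_j\rangle-10j .$$

We claim that

$$\operatorname{smax}\big(\nu(x),(t_{jk})_{j,k}\big)=\Gamma(x,\zeta(w)). \tag{15}$$

We prove this by deleting entries from both sides, using part 2 of Lemma 4.

Suppose first that $\|x\|>B$. Then $\nu(x)\ge\|x\|$, while every other entry on either side is at most $\|x\|-9$. Both sides equal $\operatorname{smax}(\nu(x))$. For the same reason, so do $\Gamma(x,w)$ and $\Gamma(x,(x_{j\pi_j})_j)$.

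Now let $\|x\|\le B$, so that $w_j=x_{j\pi_j}$. Each block $j$ falls into one of two cases.

- If $\chi_j=1$, then $t_{j\pi_j}=\zeta(w_j)+\gamma_j-10j$, which is the $j$-th entry on the right. For $k\ne\pi_j$, (14) gives $t_{jk}\le t_{j\pi_j}+4\delta-6\delta$. These entries can be deleted.
- If $\chi_j<1$, then $j\ge2$ and $|w_{j-1}|,|w_j|<2$. On either side, every entry of block $l\in\{j-1,j\}$ is within $2+29\delta\le3$ of $-10l$. The whole of block $j$ can therefore be deleted from both sides.

The remaining lists are identical, which proves (15). Substituting $H(V(x))=0$ and the value of $\alpha$ into (7) gives

$$F(x)=\Gamma(x,w)=\Gamma\big(x,(x_{j\pi_j})_j\big).$$

This is a convex nondecreasing function of convex functions, so $F$ is convex.

It remains to bound the gaps. By Lemma 4 and (14),

$$F(x)\ge\max_jx_{j\pi_j}-10T+20\delta\ge-\|x\|/\sqrt T-10T. \tag{16}$$

Hence $\Phi^*\ge-1/(2\mu T)-10T=-40T$. Also $\Phi(0)\le0$, so $\Phi(0)-\Phi^*\le40T$.

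Consider the point with $x_{j\pi_j}=-60T$ for every $j$ and all other coordinates zero. Its norm is $B/4$, every entry of $\Gamma$ is at most $-60T$, and $r=30T$. Thus $\Phi^*\le-30T$.

Finally, suppose $|w_T(x)|<\delta$. If $\|x\|\le B$, the first inequality in (16) gives $F(x)\ge-10T$. If $\|x\|>B$, then $F(x)\ge\nu(x)-\delta/2\ge0$. In both cases $\Phi(x)-\Phi^*\ge20T$. □

## I. Proof of Lemma 8

On the given set, $y_l=0$ and $\psi(w_l)=1$ for $l\ge j$. All coordinates other than $\alpha$ therefore agree.

If $\zeta(w_l)=w_l$ for all $l<j$, then (6) gives $\zeta(w)=w$. Both versions of $\alpha$ vanish.

Otherwise, (6) shows that $|w_l|<2$ for some $l<j$. In both $\Gamma(x,w)$ and $\Gamma(x,\zeta(w))$, entry $l$ is at least $-3-10l$. Every entry with index at least $j$ is at most $2-10(l+1)$. These later entries can be deleted from both terms, so the two versions of $\alpha$ again agree. □

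## J. Proof of Lemma 9

*The event $\mathcal E$.* If $\beta=1$, the event is certain. Otherwise, given $\pi_j$, the quantity $\langle a_k,\bar\xi_j\rangle$ is $24\delta/\beta$ times an average of $nq$ independent signs. Hoeffding's inequality and a union bound give

$$\mathbf P(\mathcal E^c)\le2TD\,e^{-nq\beta^2/128}\le2Te^{-q/16}.$$

*An ideal run.* Fix the algorithm's random seed, and treat its output as one more query. Say that $x$ *touches* block $j$ if $|w_j(x)|\ge\delta$. Since $\|\psi(\|x\|/B)x\|\le2B$, a fixed $x$ touches block $j$ for at most $W$ values of $\pi_j$.

The ideal run maintains a level, initially $1$. If a query made at level $j\le T$ touches block $j$, the level rises to $j+1$. The query is then answered by the truncated component at the updated level. Call a query *premature* if it touches a block above the level at which it was made.

Suppose $\mathcal E$ holds and the ideal run has no premature query. Then every query lies in the open set of Lemma 8 for its updated level. The real and ideal answers agree, including the Jacobians, so the two runs coincide. If in addition the final level is at most $T$, the output satisfies $|w_T|<\delta$.

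*Premature queries.* The ideal queries made at levels below $l$ depend only on the blocks before $l$. They are independent of $\pi_l$, so each touches block $l$ with probability at most $W/D$. There are at most $2nT$ queries and $T$ blocks. This gives the second term of (9).

*Time spent at one level.* Let $m=\lfloor n/512\rfloor$, and condition on all blocks before $j$. This determines the ideal run up to the query that raises the level to $j$, apart from the answer to that query. For $j=1$, start at the beginning of the run.

Continue the run with the level frozen at $j$. Its next $m$ queries are determined by at most $m$ distinct rows of block $j$. Given $\pi_j$, the rows are independent and identically distributed. The same is true of the rows listed in order of first inspection, because each new index is chosen before its row is seen. Pad this list to length $m$ if necessary.

Let $\mathcal A$ be the set of values of $\pi_j$ for which one of these $m$ queries would touch block $j$. This set is a function of the list, and $|\mathcal A|\le mW$. The ideal run leaves level $j$ within $m$ queries only if $\pi_j\in\mathcal A$.

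Let $\mathbf E_0$ denote expectation when all $qm$ signs in the list are unbiased. Let $\mathcal L_k$ be the likelihood ratio of the list given $\pi_j=k$ against this law. Since $\beta^2m\le1/32$,

$$\mathbf E_0\mathcal L_k^2=(1+\beta^2)^{qm}\le e^{q/32}.$$

By the Cauchy–Schwarz inequality and $D\ge e^{q/16}/2$,

$$\mathbf P(\pi_j\in\mathcal A)=\mathbf E_0\Big[\frac1D\sum_k\mathcal L_k\mathbf 1_{k\in\mathcal A}\Big]\le\Big(e^{q/32}\,\frac{mW}D\Big)^{1/2}\le\sqrt{2nW}\,e^{-q/64}.$$

Summing over $j$ gives the last term of (9).

Outside these events, reaching level $T+1$ takes at least $T(m+1)$ queries. Since $m+1>n/512$ and $T\ge2$, this exceeds $nT/1024+1$. The final level is therefore at most $T$. Averaging over the seed completes the proof. □

## K. Proof of Theorem 2

We first show that $Q>n/4$. Take $d=p=1$, $f(u)=u$, $r(x)=x^2/2$ and $x^0=0$. Choose a uniform index $i$ and a uniform sign, set $g_i(x)=\pm nx$, and let the other components vanish. Here $L_f=L_g=0$, so Assumptions 1 and 2 hold with $\mu=1$ and $\Delta=1/2$.

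Reaching the gap $\Delta/3$ requires an output of the correct sign. With $Q\le n/4$, the special index is found with probability at most $1/4$. If it is not found, the output is independent of the sign. The success probability is then at most $5/8<2/3$.

For the main term, set

$$q=\lceil C_2\ln(2n\kappa_0)\rceil,\qquad T=\Big\lfloor\sqrt{\frac{\kappa_0}{60C_1q\,\tau\sqrt n}}\Big\rfloor=\Big\lfloor\frac{\mathcal C}{n\sqrt{60C_1q}}\Big\rfloor,$$

where $C_2$ is a large absolute constant. If $T<2$, then $\mathcal C/\sqrt q=O(n)$, and the bound $Q>n/4$ suffices.

Assume $T\ge2$. We have $T\le\kappa_0$ and $W=O(nT^3)$. For large enough $C_2$, it follows that $d+1\le e^q$ and that (9) is at most $1/2$. Also $d=TD\le(2n\kappa_0)^{O(1)}$.

By Lemma 6 and $\mu=1/(60T^2)$,

$$\frac{\ell_fL_g}\mu\le\kappa_0,\qquad \frac{L_F}\mu\le\frac{\kappa_0}{\tau^2}\le\kappa .$$

On $\mathcal E$, Lemma 7 shows that $F$ is convex, so $\Phi$ is $\mu$-strongly convex. Every instance in $\mathcal E$ therefore satisfies Assumptions 1 and 2, with convex $f$ and $\Delta=40T$.

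Suppose $Q\le nT/1024$. By Lemmas 7 and 9, with probability at least $1/2$ the instance lies in $\mathcal E$ and the output has gap at least $\Delta/2$. Hence the algorithm fails with probability at least $1/2$ on some fixed instance in $\mathcal E$, a contradiction.

We conclude that $Q>nT/1024=\Omega(\mathcal C/\sqrt q)$. Combining this with $Q>n/4$ proves the theorem. □
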